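# Rounded Variance Reduction: Constant-Factor Cost Guarantees for Bayesian Optimization and Level-Set Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Bogunovic, Scarlett, Krause and Cevher (2016) bounded the cost of Bayesian optimization (BO) and level-set estimation (LSE) with Gaussian processes, allowing pointwise costs and heteroscedastic noise. Their bound is a sum of optimal design costs, each multiplied by a logarithm of the domain size and the accuracy, and it assumes that variance reduction is submodular. We give an efficient algorithm, rounded variance reduction (RoVaR), that improves this theorem in two ways. Under the same assumption, the logarithm becomes a constant depending only on two tuning parameters. For an arbitrary kernel, it becomes a factor as close to one as desired, after a one-time cost that is independent of the accuracy and the confidence level. The proofs use a cost-weighted spectral rounding lemma with no additive term, and a sign property of covariances that is forced by submodularity. We also give an explicit bound for the setting in which the noise level can be chosen, along with computational and statistical lower bounds.

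## 1 Introduction

In Bayesian optimization [2], one uses noisy evaluations of an expensive function to locate its maximum. In level-set estimation [3], one uses them to decide where the function exceeds a threshold. In both problems, evaluations at different points can differ widely in price and in reliability.

The truncated variance reduction (TruVaR) algorithm of Bogunovic et al. [1] handles both problems in this generality. It works in epochs, each of which lowers the posterior variance of the undecided points to a target. The main theorem of [1] compares the cost of an epoch with that of the cheapest design reaching the target. The proof views the epoch as a submodular covering problem. It therefore needs a submodularity assumption, and it loses the logarithmic factor familiar from set cover.

In this paper, we show that neither is needed. TruVaR already allows each epoch to miss its target by a factor $1+\bar\delta$. We use this same slack to obtain a constant approximation factor.

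### 1.1 Previous Work

The analysis of [1] was recently adapted to implicit thresholds by Ewald et al. [4]. Takeno [5] notes that its submodularity assumption fails in general, and avoids it for a different lookahead rule. His bound is in terms of the maximum information gain rather than optimal design costs. Pelissier [6] bounds the cost of a variance reduction rule by the largest pointwise cost times an information term. Rates under specific smoothness conditions are given in [7, 8]. Weak submodularity [9, 10] can stand in for submodularity in greedy analyses, but it multiplies the covering logarithm by a noise-dependent factor.

A second line of work solves a continuous design problem in each epoch. It was developed for linear bandits [11, 12], and extended to kernel bandits [13] and level sets [14]. These results are frequentist and use unit costs. To pass from continuous designs to samples, they either pay an additive dimension or effective-dimension term in each epoch, or use an estimator whose variance includes the magnitude of the signal.

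Our rounding step is a variant of the barrier method of Batson, Spielman and Srivastava [15]. That method was extended to stable rank in [16], and related potentials were applied to experimental design in [17]. The closest result with costs is by Lau and Zhou [18]. Their efficient rounding has an additive term proportional to the dimension times the largest cost. Their dimension-free version, for vectors of small leverage, is proved non-constructively.

Variance reduction is known to be submodular for Gaussian free fields [19, 20]. We prove a converse, and the sign pattern that appears is the one studied by Karlin and Rinott [21].

### 1.2 Contributions

Under the assumption of [1], we replace the logarithmic factor in its main theorem by $O(1/\bar\delta+\log(1/r))$, where $r$ is the ratio between successive targets. We also remove its additive term. This holds for all costs and all positive noise levels (Theorem 3.1(a)).

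For every kernel, we obtain the factor $(1+4\sqrt{\rho/\bar\delta})^2$ for any chosen $\rho>0$, after a one-time start-up cost (Theorem 3.1(b)). Unless P = NP, the order of this factor is optimal for the underlying design problem when $\rho\le1$, and no constant factor is possible for all kernels and noise levels without a start-up.

We also identify exactly which nonsingular kernels satisfy the assumption of [1]. When the same noise levels are available at every location, we give an explicit bound for every kernel with no start-up term.

## 2 Problem Setup and Proposed Algorithm

**Setup:** The model is that of [1]. The domain $D$ is finite, and $f$ is a zero-mean Gaussian process with kernel $k$, possibly singular, such that $k(x,x)=1$. A query at $x$ costs $c(x)>0$ and returns $f(x)$ plus independent $N(0,\sigma^2(x))$ noise, where $\sigma^2(x)>0$. The functions $k$, $c$ and $\sigma^2$ are known. The extreme costs are $c_{\min}$ and $c_{\max}$, and the LSE threshold is $h$.

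After $t$ queries, the posterior has mean $\mu_t$, covariance $k_t$ and variance $\sigma_t^2(x)=k_t(x,x)$. A *design* $S$ is a finite multiset of points, with total cost $c(S)$. We write $k_{t|S}$ and $\sigma^2_{t|S}$ for the covariance and variance after also querying $S$. These do not depend on the observed values.

**Fractional designs:** At time $t$, choose vectors $\phi_x\in\mathbb R^{|D|}$ with $\phi_x^T\phi_y=k_t(x,y)$. Given a *nominal noise* function $s^2\ge\sigma^2$ and weights $w\in[0,\infty)^D$, define

$$u_z=\frac{\phi_z}{s(z)},\qquad A_w=\sum_z w_zu_zu_z^T,\qquad v_w(x)=\phi_x^T(\mathbf I+A_w)^{-1}\phi_x .$$

If $w$ counts the points of a design, then $v_w$ is the variance that the design would leave if the noise variance were $s^2$. For a set $M$ and targets $\tau(x)>0$, consider

$$\text{minimize}\quad c(w)=\sum_zw_zc(z)\qquad\text{subject to}\quad v_w(x)\le\tau(x)\ \text{ for all }x\in M. \tag{1}$$

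This problem is feasible, and it is a semidefinite program by Schur complements. Algorithm 1 solves it and rounds the solution. The rounding subtracts the fractional design in small pieces, and buys a point whenever the resulting reduction in a weighted sum of variances justifies its cost.

> **Algorithm 1:** $\mathrm{Buy}(M,\tau,s^2,\theta,\kappa)$, with $\theta\in(0,1)$ and $\kappa>0$
>
> 1. Let $w$ solve (1). Set $W=\sum_zw_zc(z)u_zu_z^T$, $\Phi(B)=\operatorname{tr}(WB^{-1})$, and
> $$p=\frac\kappa\theta,\qquad\lambda=\sqrt{\frac p{1+p}},\qquad N=\Big\lceil\frac{48(1+p)c(w)}{\lambda c_{\min}}\Big\rceil .$$
> 2. Initialize $B=\theta(\mathbf I+A_w)$ and $S=\emptyset$.
> 3. Repeat $N$ times:
>    - (a) While some $z$ has $\Phi(B)-\Phi(B+u_zu_z^T)\ge\lambda c(z)$, add $z$ to $S$ and add $u_zu_z^T$ to $B$.
>    - (b) Subtract $A_w/N$ from $B$.
> 4. Query the points of $S$.

**RoVaR algorithm:** The inputs are a confidence level $\delta\in(0,1)$, a slack $\bar\delta\in(0,1]$, a ratio $r\in(0,1)$, an initial target $\eta_1>0$, and an accuracy $\epsilon\in(0,\eta_1]$. Define

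$$\eta_i=\eta_1r^{i-1},\qquad\beta_i=2\log\frac{|D|i^2\pi^2}{6\delta},\qquad\xi_i=\frac{\eta_i}{\beta_i^{1/2}},$$

and let $I$ be the first $i$ with $4(1+\bar\delta)\eta_i\le\epsilon$.

Algorithm 2 keeps the epochs and the set updates of [1], but selects points differently. It has two variants. The *truncated* variant inflates the nominal noise, so that in an epoch no observation is credited with more precision than the current posterior has at that point. The *direct* variant uses the true noise and has a parameter $\rho>0$.

> **Algorithm 2:** Rounded Variance Reduction (RoVaR)
>
> 1. Set $M=D$ and $H=L=\emptyset$, and perform the start-up:
>    - *Truncated:* call $\mathrm{Buy}(D,\ 2\xi_1^2,\ \sigma^2+\xi_1^2,\ 1/2,\ 2)$.
>    - *Direct:* call $\mathrm{Buy}(D,\ \rho\sigma^2,\ \sigma^2,\ 1/2,\ \rho)$.
> 2. For $i=1,\dots,I$, sample and then update:
>    - *Truncated:* while $V:=\max_{x\in M}\sigma_t^2(x)>(1+\bar\delta)^2\xi_i^2$, set $\Delta=V-\xi_i^2$ and call $\mathrm{Buy}(M,\ V-\Delta/2,\ \sigma^2+\sigma_t^2,\ \Delta/(4V),\ 1)$.
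>    - *Direct:* call $\mathrm{Buy}(M,\ \xi_i^2,\ \sigma^2,\ 1-(1+\bar\delta)^{-2},\ 2\rho)$.
>    - *Update:* let $f^\pm=\mu_t\pm\beta_i^{1/2}\sigma_t$. For BO, keep the points $x\in M$ with $f^+(x)\ge\max_{y\in M}f^-(y)$. For LSE, move $x\in M$ to $H$ if $f^-(x)>h$, and to $L$ if $f^+(x)<h$. Leave the loop if $M$ is empty.
> 3. Return $M$ for BO, or $(M,H,L)$ for LSE.

Observed values are used only in the updates, so the queries can be made in $I$ batches. Each call to Buy solves one semidefinite program and makes $N+|S|$ matrix updates. Its running time is polynomial in $|D|$, $p+1/p$ and $c(w)/c_{\min}$. We treat the semidefinite programs, like the posterior updates, as solved exactly.

## 3 Theoretical Bounds

We use the performance criterion of [1]. Proofs are deferred to the supplementary material, and $O(\cdot)$ hides only absolute constants unless stated otherwise.

**Definition 3.1.** For BO, a set $M$ is *$\epsilon$-accurate* if it contains every maximizer of $f$, and $f(x)\ge\max f-\epsilon$ on $M$. For LSE, a partition $(M,H,L)$ of $D$ is *$\epsilon$-accurate* if $f>h$ on $H$, $f<h$ on $L$, and $|f-h|\le\epsilon/2$ on $M$.

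### 3.1 General Result

**Preliminary definitions:** Let $\overline M_0=D$, and for $i\ge1$ let

$$\overline M_i=\begin{cases}\{x:f(x)\ge\max f-4(1+\bar\delta)\eta_i\}&\text{(BO)},\\ \{x:|f(x)-h|\le2(1+\bar\delta)\eta_i\}&\text{(LSE)}.\end{cases}$$

The optimal design costs are

$$C^*(\xi,M)=\min\{c(S):\sigma_{0|S}(x)\le\xi\text{ for all }x\in M\},\qquad C_i^*=C^*(\xi_i,\overline M_{i-1}).$$

We also define the *start-up cost*

$$C_0(\rho)=\min\{c(S):\sigma^2_{0|S}(z)\le\rho\,\sigma^2(z)\text{ for all }z\in D\}.$$

It does not depend on $f$, $\epsilon$ or $\delta$, and it is at most $\lceil1/\rho\rceil\sum_zc(z)$.

**Assumption 3.1** ([1]). For every query history and every $x$, the function $S\mapsto\sigma_t^2(x)-\sigma^2_{t|S}(x)$ is submodular.

Under this assumption, Theorem 3.1 of [1] shows that TruVaR is $\epsilon$-accurate with probability at least $1-\delta$ once its cost reaches

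$$\sum_{i=1}^I\Bigg[C^*\bigg(\frac{\eta_i}{\tilde\beta_i^{1/2}},\overline M_{i-1}\bigg)\log\frac{|\overline M_{i-1}|\,\tilde\beta_i}{\bar\delta^2\eta_i^2}+c_{\max}\Bigg]. \tag{2}$$

The parameters $\tilde\beta_i$ grow with the cumulative cost and satisfy $\tilde\beta_i\ge\beta_i$. Hence the $i$-th design cost in (2) is at least $C_i^*$.

**Main result:**

**Theorem 3.1.** *For either variant of RoVaR, with probability at least $1-\delta$, the output is $\epsilon$-accurate and the total cost $C$ is bounded as follows.*

*(a) Under Assumption 3.1, the truncated variant has*

$$C=O\Big(\frac1{\bar\delta}+\log\frac1r\Big)\sum_{i=1}^IC_i^* . \tag{3}$$

*(b) For every kernel and every $\rho>0$, the direct variant has*

$$C\le\Big(1+4\sqrt{\rho/\bar\delta}\Big)^2\Big(C_0(\rho)+\sum_{i=1}^IC_i^*\Big). \tag{4}$$

For fixed $\bar\delta$ and $r$, part (a) removes both the logarithm and $c_{\max}$ from (2). In part (b), choosing $\rho=\alpha^2\bar\delta/144$ with $\alpha\in(0,1]$ makes the leading factor at most $1+\alpha$. Neither factor depends on $|D|$, although $|D|$ still enters the confidence parameters $\beta_i$.

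The dependence on $\bar\delta$ in (3) is worse than in (2), so the gain is for fixed $\bar\delta$ as the domain grows or the accuracy increases. Designs can be computed without making queries, so in any epoch one may also compute the greedy design of [1] and buy the cheaper of the two.

The proof has two ingredients. The first is a guarantee for the rounding step, with no term involving the dimension or the largest cost.

**Lemma 3.1.** *Suppose that the solution $w$ in Algorithm 1 satisfies $v_w(z)\le\kappa s^2(z)$ for all $z\in D$. Then*

$$c(S)\le\big(1+2\sqrt{\kappa/\theta}\big)^2c(w)\qquad\text{and}\qquad\mathbf I+\sum_{z\in S}u_zu_z^T\succeq(1-\theta)(\mathbf I+A_w).$$

*In particular, $\sigma^2_{t|S}(x)\le\tau(x)/(1-\theta)$ for all $x\in M$.*

The truncated variant meets the condition on $\kappa$ by inflating the noise. This could ruin a design that relies on cancellation between precise observations. The second ingredient shows that submodularity rules out such cancellation.

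**Lemma 3.2.** *Under Assumption 3.1, the following hold after every query history.*

1. *If $k_t(x,z)k_t(z,y)\ne0$, then $k_t(x,y)k_t(x,z)k_t(z,y)>0$.*
2. *$\operatorname{sign}k_t(x,y)=\operatorname{sign}k(x,y)$ for all $x,y$.*
3. *Let $S=(z_1,\dots,z_m)$, and let $a_j$ be the coefficient of the $j$-th new observation in the posterior mean at $x$ after querying $S$. Then*
$$\sum_ja_j^2\,\sigma_t^2(z_j)\le\sigma_t^2(x)-\sigma^2_{t|S}(x).$$

This lemma also determines the scope of the assumption.

**Proposition 3.1.** *A nonsingular kernel matrix $K$ satisfies Assumption 3.1 if and only if there are signs $b_x\in\{-1,1\}$ such that $b_xb_y(K^{-1})_{xy}\le0$ for all $x\ne y$.*

For example, the squared exponential kernel violates the assumption whenever $D$ contains three collinear points. If $z$ lies between $x$ and $y$, then repeated queries at $z$ drive $k_t(x,y)$ to $k(x,y)-k(x,z)k(z,y)<0$, contradicting Lemma 3.2. Thus Theorem 3.1(b) covers standard cases to which (2) does not apply.

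### 3.2 Results for Specific Settings

None of the results in this subsection requires Assumption 3.1.

**Noise bounded from below:** Since $k(x,x)=1$, the start-up cost vanishes for large enough $\rho$.

**Corollary 3.1.** *If $\sigma(x)\ge\sigma_{\min}$ for all $x$, then for $\rho=\sigma_{\min}^{-2}$ the bound (4) becomes*

$$C\le\Big(1+\frac4{\sigma_{\min}\bar\delta^{1/2}}\Big)^2\sum_{i=1}^IC_i^*.$$

*With unit costs and constant noise, $C_0(\rho)\le T$ for every $\rho>0$ and every integer $T\ge1$ such that $T\log(1+\rho)\ge2\gamma_T$. Here $\gamma_T$ is the maximum mutual information between $f$ and $T$ observations.*

**Choosing the noise and cost:** Let $D=D_0\times\{1,\dots,J\}$. The function depends only on the first coordinate, and level $j$ has noise variance $\sigma^2(j)$ and cost $c(j)$. The case $J=1$ is the usual homoscedastic setting. Define

$$\chi(\xi)=\min_jc(j)\Big(1+\frac{\sigma^2(j)}{\xi^2}\Big).$$

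Let $d(\xi,M)$ be the least number of linear functionals of $f$ whose exact values leave a standard deviation of at most $\xi$ throughout $M$.

**Corollary 3.2.** *In this setting, with probability at least $1-\delta$, the truncated variant is $\epsilon$-accurate and has*

$$C=O\Big(\frac1{\bar\delta^2}+\log\frac1r\Big)\sum_{i=1}^I\chi(\xi_i)\,d(\xi_i,\overline M_{i-1}).$$

*Conversely, any design $S$ with $\sigma_{0|S}\le\xi$ on $M$ has $c(S)\ge c_{\min}d(\xi,M)$. If its points lie in $M$, then also $c(S)\ge\frac14\chi(\xi)\,d(\sqrt2\xi,M)$.*

The corresponding result in [1] competes with the best single noise level. Here the minimum over levels is taken separately in each epoch. When $J=1$ and $\sigma\le\xi_i$, the $i$-th summand is at most $2C_i^*$. We therefore also obtain a constant factor, with no start-up term, in the nearly noiseless regime where Corollary 3.1 is weakest.

**Differences for Bayesian optimization:** To locate a maximum, it suffices to estimate differences of function values [11, 12]. This idea combines with our method because Lemma 3.1 controls the whole covariance matrix.

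Let $C^{\rm diff}(\xi,M)\le C^*(\xi,M)$ be the least cost of a design after which $f(x)-f(y)$ has standard deviation at most $2\xi$ for all $x,y\in M$. Define $\xi_i'$ like $\xi_i$, with $|D|^2$ in place of $|D|$.

**Corollary 3.3.** *For BO, a modification of the direct variant satisfies Theorem 3.1(b) with $C^{\rm diff}(\xi_i',\overline M_{i-1})$ in place of $C_i^*$.*

## 4 Lower Bounds

**Computational limits:** In the *design problem*, one is given $k,c,\sigma^2,M$ and a target $\xi\ge1/4$, and must find $S$ with $\sigma_{0|S}\le(1+\bar\delta)\xi$ on $M$. As in a single epoch, only a constant-factor reduction in variance is required. An algorithm has *ratio* $R$ if it always achieves $c(S)\le R\,C^*(\xi,M)$.

**Proposition 4.1.** *Unless P = NP, the following hold, even for polynomially bounded integer costs.*

*(a) Fix $\rho\le1$ and $\bar\delta\le\rho/24$. No polynomial-time algorithm has ratio $\lfloor\rho/(8\bar\delta)\rfloor-2$ on the instances with $C_0(\rho)=0$.*

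*(b) Fix $\bar\delta\le1$. No polynomial-time algorithm has a constant ratio on all instances.*

On the instances in (a), one call to Buy has ratio $O(1+\rho/\bar\delta)$, so this order is optimal. Part (b) explains why each of our results involves a structural condition, a noise-dependent factor, or a start-up cost.

**Statistical limits:** For LSE, the costs $C_i^*$ are also lower bounds for every sufficiently reliable policy. Let $Q$ denote the standard normal tail probability.

**Proposition 4.2.** *Let $a=(1+4/r)\beta_I^{1/2}$. Consider any adaptive LSE policy that stops almost surely and is $\epsilon$-accurate with probability at least $1-\delta Q(a)$. With probability at least $1-2\delta$, its cost is at least $\max_{2\le i\le I}C_i^*$.*

For fixed $r$, this policy is held to an error probability that is polynomially small in $\delta/(|D|I)$, which is stricter than the requirement on RoVaR. For fixed $\bar\delta$ and $r$, and apart from the first epoch, the bound (3) is within a factor $O(I)$ of the cost of any such policy. It is within a constant factor when the $C_i^*$ grow geometrically.

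## 5 Conclusion

We have strengthened the main theorem of [1] in the following respects:

- **Approximation factor:** Under the original assumption, the covering logarithm is replaced by a constant.
- **Arbitrary kernels:** After a one-time start-up, the factor can be made arbitrarily close to one with no assumption on the kernel.
- **Choice of noise:** The bound adapts to the best noise level in each epoch.

These guarantees are for RoVaR, and we do not claim them for TruVaR itself. Our hardness results concern the design problem for general kernels. It remains open whether $1/\bar\delta$ in (3) can be reduced to $\log(2/\bar\delta)$ under Assumption 3.1.

# Supplementary Material

## A Proof of the Rounding Guarantee (Lemma 3.1)

The case $w=0$ is immediate, so assume $c(w)>0$. Write $A=A_w$, and track the quantity

$$Z=c(w)+\Phi(B)+\lambda c(S).$$

Initially,

$$\Phi(B)=\sum_zw_zc(z)\frac{v_w(z)}{\theta s^2(z)}\le p\,c(w),$$

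so $Z\le(1+p)c(w)$.

Let $\lambda'=\lambda/(1-\lambda/16)$. Since $\lambda\le1$, we have $\lambda'\le\lambda+\lambda^2/15\le16\lambda/15$. Using $e^y\le1+y+\frac34y^2$ on $[0,16/15]$ gives

$$e^{\lambda'}\le1+\lambda+\lambda^2\le3. \tag{5}$$

We show by induction that after $j\le N$ repetitions of step 3,

$$B\succ0\qquad\text{and}\qquad Z\le(1+p)c(w)(1+\lambda'/N)^j.$$

By (5), the second inequality implies $Z\le3(1+p)c(w)$.

**Purchases:** A purchase in step 3(a) preserves $B\succ0$ and does not increase $Z$. The loop ends because $\Phi\ge0$ and each purchase lowers $\Phi$ by at least $\lambda c_{\min}$. When it ends, the Sherman–Morrison formula gives, for every $z$,

$$u_z^TB^{-1}WB^{-1}u_z\le\lambda c(z)\big(1+u_z^TB^{-1}u_z\big).$$

Multiply by $w_z$ and sum over $z$. By the definition of $W$, the potential reappears on the right-hand side:

$$\operatorname{tr}(WB^{-1}AB^{-1})\le\lambda\big(c(w)+\Phi(B)\big)\le\lambda Z. \tag{6}$$

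**Subtraction:** Let $X=B^{-1/2}AB^{-1/2}/N\succeq0$. Since $A\preceq W/c_{\min}$,

$$\|X\|\le\operatorname{tr}X\le\frac{\Phi(B)}{Nc_{\min}}\le\frac{3(1+p)c(w)}{Nc_{\min}}\le\frac\lambda{16}.$$

Hence $B-A/N\succ0$ and $(\mathbf I-X)^{-1}\preceq\mathbf I+X/(1-\lambda/16)$. Together with (6), this yields

$$\Phi(B-A/N)\le\Phi(B)+\frac{\operatorname{tr}(WB^{-1}AB^{-1})}{N(1-\lambda/16)}\le\Phi(B)+\frac{\lambda'}NZ,$$

which completes the induction.

**Cost and variance:** At termination, $\lambda c(S)\le Z-c(w)$. By (5),

$$\frac{c(S)}{c(w)}\le\frac{(1+p)(1+\lambda+\lambda^2)-1}\lambda=1+p+2\sqrt{p(1+p)}\le(1+2\sqrt p)^2.$$

The final matrix is $B=\theta(\mathbf I+A)+\sum_{z\in S}u_zu_z^T-A\succ0$, which gives the claimed matrix inequality. Finally, since $\sigma^2\le s^2$,

$$\sigma^2_{t|S}(x)=\phi_x^T\Big(\mathbf I+\sum_{z\in S}\frac{\phi_z\phi_z^T}{\sigma^2(z)}\Big)^{-1}\phi_x\le\frac{v_w(x)}{1-\theta}. \tag{7}$$

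The same bound holds with any vector in place of $\phi_x$. ∎

## B Consequences of Submodularity (Lemma 3.2 and Proposition 3.1)

**Proof of Lemma 3.2:** Write $G=k_t$, and let $G'$ be the covariance after one more query at $z$. Then

$$G'_{xy}=G_{xy}-q,\qquad\text{where}\quad q=\frac{G_{xz}G_{zy}}{G_{zz}+\sigma^2(z)}. \tag{8}$$

Taking $y=z$ shows that $G'_{xz}$ is a positive multiple of $G_{xz}$.

*Part 1.* The claim is immediate if two of $x,y,z$ coincide. Otherwise, submodularity says that a query at $y$ reduces the variance at $x$ by no more after the query at $z$ than before it:

$$\frac{(G'_{xy})^2}{G'_{yy}+\sigma^2(y)}\le\frac{G_{xy}^2}{G_{yy}+\sigma^2(y)}.$$

Since $G'_{yy}\le G_{yy}$, we obtain $(G_{xy}-q)^2\le G_{xy}^2$. If $G_{xz}G_{zy}\ne0$, this gives $2G_{xy}q\ge q^2>0$, which is the claim.

*Part 2.* It suffices to show that one query preserves every sign. If $G_{xz}G_{zy}=0$, then $G'_{xy}=G_{xy}$ by (8). Otherwise, applying part 1 to both $G'$ and $G$ gives

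$$\operatorname{sign}G'_{xy}=\operatorname{sign}(G'_{xz}G'_{zy})=\operatorname{sign}(G_{xz}G_{zy})=\operatorname{sign}G_{xy}.$$

*Part 3.* Let $G_S=[G_{z_jz_l}]_{j,l}$, $g=[G_{xz_j}]_j$ and $\Sigma=\operatorname{diag}(\sigma^2(z_j))$. The coefficient vector is $a=(G_S+\Sigma)^{-1}g$, and

$$[k_{t|S}(x,z_j)]_j=g-G_Sa=\Sigma a.$$

By part 2, $a_j$ therefore has the sign of $G_{xz_j}$. By part 1, applied with $x$ as the middle point, $a_ja_lG_{z_jz_l}\ge0$ for all $j,l$. Dropping nonnegative terms,

$$\sigma_t^2(x)-\sigma^2_{t|S}(x)=a^T(G_S+\Sigma)a\ge\sum_ja_j^2G_{z_jz_j}. \qquad∎$$

**Proof of Proposition 3.1:** Suppose that the assumption holds. By part 1 of Lemma 3.2, the relation $k(x,y)\ne0$ is an equivalence relation. Pick a point $z$ in each class, and set $b_x=\operatorname{sign}k(x,z)$ on that class. Parts 1 and 2 give $b_xb_yk_t(x,y)\ge0$ after every history.

Now query every point other than $x$ and $y$ repeatedly. The covariance of $(f(x),f(y))$ converges to the inverse of the corresponding $2\times2$ block of $K^{-1}$. Its off-diagonal entry has the sign of $-(K^{-1})_{xy}$, so $b_xb_y(K^{-1})_{xy}\le0$.

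The other direction is essentially known [19, 20]. Changing signs does not affect variances, so take $b_x=1$ for all $x$. For any vector $\omega\ge0$ of accumulated precisions, $K^{-1}+\operatorname{diag}(\omega)$ is positive definite with nonpositive off-diagonal entries. Its inverse $G$ is therefore entrywise nonnegative, and

$$\frac{\partial^2G_{xx}}{\partial\omega_y\,\partial\omega_z}=2G_{xy}G_{yz}G_{zx}\ge0.$$

Integrating this inequality gives submodularity of the variance reduction. ∎

## C Proof of General Result (Theorem 3.1)

We first show that epoch $i$ ends its sampling with

$$\sigma_t(x)\le(1+\bar\delta)\xi_i\qquad\text{for all }x\in M, \tag{9}$$

and bound its cost in terms of $C^*(\xi_i,M)$. These steps hold for every history. We then apply the confidence bounds.

### C.1 The truncated variant with an arbitrary kernel

In the start-up, the constraints give $v_w\le2\xi_1^2\le2s^2$ on $D$, so Lemma 3.1 applies. The cost is at most $25$ times the value of (1), and afterwards $\sigma_t^2\le4\xi_1^2$ on $D$.

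Consider a call in epoch $i$, and write $\xi=\xi_i$. Since $v_w\le\sigma_t^2\le s^2$, Lemma 3.1 applies with $\kappa=1$. The call costs at most

$$\big(1+4\sqrt{V/\Delta}\big)^2c(w)\le25\,\frac V\Delta\,c(w). \tag{10}$$

Afterwards, the largest variance on $M$ is at most

$$\frac{V-\Delta/2}{1-\Delta/(4V)}\le V-\frac\Delta4.$$

Thus each call reduces $\Delta$ to at most $3/4$ of its value. A call is made only when $\Delta>2\bar\delta\xi^2$, so the loop ends and (9) holds.

At the start of epoch $i\ge2$, we have $V\le4\xi_{i-1}^2\le16\xi^2/r^2$, using (9) for the previous epoch and $\beta_i\le4\beta_{i-1}$. The start-up ensures $V\le16\xi^2/r^2$ for $i=1$ as well. Hence the number of calls in an epoch is at most

$$n_0=1+\log_{4/3}\frac8{\bar\delta r^2}.$$

Write $V/\Delta=1+\xi^2/\Delta$, and sum the geometric series backwards from the last call. This gives

$$\sum_{\rm calls}\frac V\Delta\le n_0+\frac2{\bar\delta},\qquad\sum_{\rm calls}\Big(\frac V\Delta\Big)^2\le2n_0+\frac2{\bar\delta^2}. \tag{11}$$

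### C.2 The value of the relaxation under Assumption 3.1

Let $S^*=(z_1,\dots,z_m)$ attain $C^*(\xi,M)$, and let $w^*$ count its points. We show that $w^*$ is feasible in every call of the epoch. Earlier observations can only lower variances, so $\sigma^2_{t|S^*}\le\xi^2$ on $M$.

Fix $x\in M$, work under the current posterior, and subtract its mean. Let $Y=\sum_ja_jy_j$ be the posterior mean of $f(x)$ given observations $y_j$ on $S^*$, and let $e=\sigma_t^2(x)-\sigma^2_{t|S^*}(x)$. Then $\operatorname{Var}Y=\operatorname{Cov}(f(x),Y)=e$.

Add independent noise of variance $\sigma_t^2(z_j)$ to each $y_j$, so that the total noise equals the nominal noise. Let $\tilde Y$ be the same linear combination of these noisier observations. Its covariance with $f(x)$ is still $e$, and Lemma 3.2 gives $\operatorname{Var}\tilde Y\le2e$. The posterior variance is at most the mean squared error of any estimator, so

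$$v_{w^*}(x)\le\mathbb E\big(f(x)-\tilde Y/2\big)^2\le\sigma_t^2(x)-\frac e2=\frac{\sigma_t^2(x)+\sigma^2_{t|S^*}(x)}2\le V-\frac\Delta2.$$

Thus the value of (1) is at most $C^*(\xi,M)$. By (10) and (11), the epoch costs at most

$$25\,(n_0+2/\bar\delta)\,C^*(\xi_i,M). \tag{12}$$

For the start-up, let $S^*$ attain $C^*(\xi_1,D)$. Since $k(z,z)=1$ for all $z$, Lemma 3.2 gives $\sum_ja_j^2\le1$. Adding noise of variance $\xi_1^2$ to each observation therefore raises the mean squared error of $Y$ by at most $\xi_1^2$. Hence $v_{w^*}\le2\xi_1^2$ on $D$, and the start-up costs at most $25C_1^*$.

### C.3 The direct variant

A design attaining $C_0(\rho)$ is feasible for the start-up program, and the constraints of that program are exactly the hypothesis of Lemma 3.1 with $\kappa=\rho$. The start-up therefore costs at most $(1+2\sqrt{2\rho})^2C_0(\rho)$. From then on, $\sigma_t^2\le2\rho\sigma^2$ on $D$, so Lemma 3.1 applies to every later call with $\kappa=2\rho$.

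In epoch $i$, a design attaining $C^*(\xi_i,M)$ is feasible. The choice $\theta=1-(1+\bar\delta)^{-2}$ gives (9). Moreover, $\theta\ge3\bar\delta/4$ by concavity in $\bar\delta\in[0,1]$. Hence the epoch costs at most

$$\Big(1+2\sqrt{8\rho/(3\bar\delta)}\Big)^2C^*(\xi_i,M)\le\Big(1+4\sqrt{\rho/\bar\delta}\Big)^2C^*(\xi_i,M). \tag{13}$$

The factor for the start-up is also at most $(1+4\sqrt{\rho/\bar\delta})^2$.

### C.4 Confidence bounds

This step follows [1, 2], with the union bound taken over epochs instead of queries. Given the data at the $i$-th update, $f(x)$ is distributed as $N(\mu_t(x),\sigma_t^2(x))$. The probability that some $f(x)$ lies outside $[f^-(x),f^+(x)]$ is therefore at most $|D|e^{-\beta_i/2}=6\delta/(\pi^2i^2)$. With probability at least $1-\delta$, all intervals are valid at all updates. We work on this event.

By (9), the intervals on $M$ have length at most $2(1+\bar\delta)\eta_i$. For LSE, every point moved to $H$ or $L$ is classified correctly. Every retained interval contains both $h$ and $f(x)$, so the updated set lies in $\overline M_i$.

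For BO, no maximizer $x^*$ is removed, and each retained $x$ satisfies

$$f(x)\ge f^+(x)-2(1+\bar\delta)\eta_i\ge f^-(x^*)-2(1+\bar\delta)\eta_i\ge f(x^*)-4(1+\bar\delta)\eta_i.$$

Again the updated set lies in $\overline M_i$.

The definition of $I$ now gives $\epsilon$-accuracy. During epoch $i$ we have $M\subseteq\overline M_{i-1}$, and hence $C^*(\xi_i,M)\le C_i^*$. Summing (12) or (13) and adding the start-up cost proves (3) and (4). ∎

## D Proofs for the Specific Settings (Corollaries 3.1–3.3)

**Proof of Corollary 3.1:** If $\rho\sigma_{\min}^2\ge1$, the empty design shows that $C_0(\rho)=0$.

For the second claim, repeatedly query a point of largest variance. The mutual information after $T$ queries is $\frac12\sum_{t\le T}\log(1+\sigma_{t-1}^2(x_t)/\sigma^2)$. If all $T$ selected variances exceeded $\rho\sigma^2$, this would exceed $\frac T2\log(1+\rho)\ge\gamma_T$, a contradiction. So the largest variance is at most $\rho\sigma^2$ after at most $T$ queries. ∎

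**Proof of Corollary 3.2:** Sections C.1 and C.4 hold for every kernel, so it remains to bound the value of (1). We use the Kiefer–Wolfowitz argument [22] in regularized form, as in [13]. That argument was combined with subsampling in [23]. The copies of a location share the same posterior, so $M$ contains either all of them or none.

Let $d=d(\xi,M)$. If $d=0$, no queries are needed, so assume $d\ge1$. The functionals defining $d$ also suffice under the current posterior. Thus there is a subspace $E$ of dimension at most $d$ with $\operatorname{dist}(\phi_x,E)\le\xi$ for all $x\in M$.

Fix a level $j$ attaining $\chi(\xi)$, and let $\bar s^2$ be an upper bound on the nominal noise of the level-$j$ points in $M$. Among weights on these points with total mass $m>0$, choose $w$ to maximize $\log\det(\mathbf I+\bar A)$, where $\bar A=\sum_zw_z\phi_z\phi_z^T/\bar s^2$. Put

$$\bar v(x)=\phi_x^T(\mathbf I+\bar A)^{-1}\phi_x\ge v_w(x).$$

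The partial derivative of the objective in $w_z$ is $\bar v(z)/\bar s^2$, so $w$ is supported on maximizers of $\bar v$ in $M$. Therefore

$$\max_M\bar v=\frac1m\sum_zw_z\bar v(z)=\frac{\bar s^2}m\operatorname{tr}\big(\bar A(\mathbf I+\bar A)^{-1}\big)\le\frac{\bar s^2d}m+\xi^2. \tag{14}$$

For the last step, split the trace between $E$ and $E^\perp$. The matrix is dominated by $\mathbf I$, so the first part is at most $d$. It is also dominated by $\bar A$, so the second part is at most $m\xi^2/\bar s^2$.

In the start-up, take $\bar s^2=\sigma^2(j)+\xi_1^2$ and $m=\bar s^2d/\xi_1^2$. By (14), the value of (1) is at most $\chi(\xi_1)d$.

In an epoch, take $\bar s^2=\sigma^2(j)+V$ and $m=2\bar s^2d/\Delta$. Then (14) gives feasibility. Since $V\ge\xi^2$, we have $c(j)\bar s^2\le V\chi(\xi)$, so the value is at most $2\chi(\xi)dV/\Delta$. The upper bound now follows from (10), the second sum in (11), and $M\subseteq\overline M_{i-1}$.

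For the converse, the exact function values on $S$ are $|S|$ linear functionals, so $|S|\ge d(\xi,M)$.

Now suppose that the points of $S$ lie in $M$. Using the vectors $\phi_z$ of the prior, let $A=\sum_{z\in S}\phi_z\phi_z^T/\sigma^2(z)$. Each queried point has posterior variance at most $\min\{\sigma^2(z),\xi^2\}$, so

$$\operatorname{tr}\big(A(\mathbf I+A)^{-1}\big)=\sum_{z\in S}\frac{\sigma^2_{0|S}(z)}{\sigma^2(z)}\le\sum_{z\in S}\frac2{1+\sigma^2(z)/\xi^2}\le\frac{2c(S)}{\chi(\xi)}.$$

Let $E$ be spanned by the eigenvectors of $A$ with eigenvalue at least one. Each contributes at least $1/2$ to this trace, so $\dim E\le4c(S)/\chi(\xi)$. The projection onto $E^\perp$ is dominated by $2(\mathbf I+A)^{-1}$, so $\operatorname{dist}(\phi_x,E)^2\le2\xi^2$ on $M$. Since $E$ lies in the span of the $\phi_z$, it corresponds to linear functionals of $f$. Hence $d(\sqrt2\xi,M)\le\dim E$. ∎

**Proof of Corollary 3.3:** Keep the start-up unchanged. In epoch $i$, replace the constraints of (1) by

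$$(\phi_x-\phi_y)^T(\mathbf I+A_w)^{-1}(\phi_x-\phi_y)\le4(\xi_i')^2\qquad\text{for all }x,y\in M.$$

In the update, keep the points with $\mu_t(x)\ge\max_M\mu_t-2(1+\bar\delta)\eta_i$.

The cost analysis of Section C.3 applies with $C^{\rm diff}$ in place of $C^*$. By (7) applied to $\phi_x-\phi_y$, each difference on $M$ has posterior standard deviation at most $2(1+\bar\delta)\xi_i'$. A union bound over pairs and epochs shows that, with probability at least $1-\delta$, all these differences are estimated to within $2(1+\bar\delta)\eta_i$. On that event, every maximizer is kept and the updated set lies in $\overline M_i$. The proof concludes as in Section C.4. ∎

## E Proofs of the Lower Bounds (Propositions 4.1 and 4.2)

**Proof of Proposition 4.1(a):** For every integer $F\ge3$ and every $\zeta>0$, it is NP-hard to approximate minimum vertex cover in $F$-uniform hypergraphs within a factor $F-1-\zeta$ [24].

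Take $F=\lfloor\rho/(8\bar\delta)\rfloor\ge3$ and such a hypergraph on $n$ vertices. The domain consists of its vertices and edges, and the noise variance is $1/\rho$ everywhere, so $C_0(\rho)=0$. The vertex values are independent standard normals, each with cost $1$. An edge $e$ has value $f(e)=F^{-1/2}\sum_{v\in e}f(v)$ and cost $Fn$. Let $M$ be the set of edges, and let $\xi^2=1-\rho/(3F)$.

One query at a vertex lowers the variance of each incident edge by $\rho/(F(1+\rho))\ge\rho/(2F)$. Hence $C^*(\xi,M)$ is at most the size of a minimum vertex cover.

A design of cost at most $(F-2)C^*(\xi,M)<Fn$ queries only vertices. If it missed an edge, that edge would retain variance $1$. However,

$$(1+\bar\delta)^2\xi^2\le\Big(1+\frac\rho{8F}\Big)^2\Big(1-\frac\rho{3F}\Big)<1.$$

The design is therefore a vertex cover within a factor $F-2$ of the minimum. ∎

**Proof of Proposition 4.1(b):** We use the following result of Bellare, Goldwasser, Lund and Russell, in the form stated in [25]. Let subsets $T_1,\dots,T_n$ of $\{1,\dots,m\}$ and an integer $q$ be given. For every constant $R'$, it is NP-hard to distinguish the case that $q$ of the sets partition the ground set from the case that every cover needs more than $R'q$ sets.

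Suppose that an integer ratio $R$ is achievable, and take $R'=2R$. We may assume that the sets are nonempty. For independent standard normals $g_0,\dots,g_m$, define

$$f(x_0)=g_0,\qquad f(z_0)=\frac{g_0+g_1+\dots+g_m}{\sqrt{m+1}},\qquad f(z_l)=\frac1{\sqrt{|T_l|}}\sum_{j\in T_l}g_j\quad(1\le l\le n).$$

The points $z_0,\dots,z_n$ cost $1$, and $x_0$ costs $2Rq+1$. Set $\sigma^2=1/(32(2m+1))$, $M=\{x_0\}$ and $\xi=1/4$.

In the first case, query $z_0$ and the $q$ sets of the partition. The estimator $\sqrt{m+1}\,y(z_0)-\sum_l\sqrt{|T_l|}\,y(z_l)$, with the sum over those sets, has error variance $(2m+1)\sigma^2<\xi^2$. Thus $C^*(\xi,M)\le2q$, and the algorithm returns a design of cost at most $2Rq$.

In the second case, a design of cost at most $2Rq$ avoids $x_0$ and leaves some element $j$ uncovered. The posterior variance at $x_0$ is then at least

$$\operatorname{Var}(g_0\mid g_0+g_j)=\frac12>(1+\bar\delta)^2\xi^2,$$

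so no such design is valid. The algorithm therefore distinguishes the two cases.

In both reductions, the variance comparisons have slack, so rounding the square roots to polynomially many bits does not affect them. ∎

**Proof of Proposition 4.2:** Let $S$ be the design that the policy actually queries, and let $\mu$ be its final posterior mean. The final posterior standard deviation is $\sigma_{0|S}$. Whichever label the policy assigns to $x$, that label is wrong with conditional probability at least

$$Q\bigg(\frac{\max\{|\mu(x)-h|,\ \epsilon/2\}}{\sigma_{0|S}(x)}\bigg).$$

By Markov's inequality, with probability at least $1-\delta$, the conditional probability of an inaccurate output is at most $Q(a)$. In that case,

$$a\,\sigma_{0|S}(x)\le\max\{|\mu(x)-h|,\ \epsilon/2\}\qquad\text{for all }x.$$

By a union bound, with probability at least $1-\delta$ we also have $|f(x)-\mu(x)|\le\beta_I^{1/2}\sigma_{0|S}(x)$ for all $x$.

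Suppose that both events hold, and let $2\le i\le I$ and $x\in\overline M_{i-1}$. Both $|f(x)-h|$ and $\epsilon/2$ are at most $2(1+\bar\delta)\eta_{i-1}\le4\eta_{i-1}$. Therefore

$$\big(a-\beta_I^{1/2}\big)\,\sigma_{0|S}(x)\le4\eta_{i-1},$$

which gives $\sigma_{0|S}(x)\le\eta_i/\beta_I^{1/2}\le\xi_i$. Thus $S$ is feasible in the definition of $C_i^*$, and $c(S)\ge C_i^*$. ∎
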